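# The Market Fluctuates like a Single Player in Large Cournot Games with Concave Increasing Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stationary state of $n$ identical Cournot players who face a linear demand, choose unconstrained quantities, and follow the gradient of their utility under independent noises of fixed strength. The utility is any concave non-decreasing function of profit on the real line with positive right derivative at zero. We prove that, as $n\to\infty$, the fluctuation of the total output and the output of one player, both on the scale $\sqrt n$, converge in law to the same stationary diffusion, with the player's clock running $n$ times slower. Their common distribution is the unique centred solution of an explicit equation. For a non-linear utility it is Gaussian for at most one value of the noise strength.

&nbsp;

An economy is a sum of many agents, and a sum is usually much simpler than its terms. If the agents are alike and receive independent shocks, one expects Gaussian aggregate fluctuations which forget the shape of the individual ones. Data do not always agree: the growth rates of countries and of firms have similar non-Gaussian distributions [1]. One known way to defeat averaging is to have a few very large firms [2]. We shall see that competition can do it when all firms are identical.

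Marsili and Zhang [3] introduced irrationality in the Cournot game as follows. Player $i$ produces a quantity $x_i\in\mathbb R$, where a negative value is a purchase. With $X=x_1+\dots+x_n$, his utility is a function of his profit,
$$u_i=f(x_iV),\qquad V=1-X/n. \tag{1}$$
He climbs the gradient $\partial u_i/\partial x_i$ under a noise of strength $D>0$:
$$dx_i=\Big(V-\frac{x_i}{n}\Big)\,g(x_iV)\,dt+\sqrt D\,dW_i. \tag{2}$$
Here $g$ is the right derivative of $f$, and the $W_i$ are independent Brownian motions.

For $f(w)=w$ they noticed that one output $x_i$ has fluctuations of the same order as the total $X$. There is a simple reason. With $x_0=n-X$, the stationary density is proportional to
$$\exp\big[-(x_0^2+x_1^2+\dots+x_n^2)/nD\big], \tag{3}$$
so the market enters as an $(n+1)$-th player. Does this equivalence survive when the players are risk averse?

The argument does not. For a smooth non-linear $f$ and $n\ge3$ the drift in (2) is not a gradient, and detailed balance fails. Nor is the non-linearity a small correction: $x_i\sim\sqrt n$ and $V\sim1/\sqrt n$, so profits are of order one and the whole shape of $f$ matters. Nevertheless the equivalence becomes exact as $n\to\infty$. For a measure or a density $\mu$, define
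$$b(x,y)=(x-y)\,g(xy),\qquad F_\mu(x)=\int b(x,y)\,\mu(dy). \tag{4}$$
Our result is the following.

> *Let $f:\mathbb R\to\mathbb R$ be concave and non-decreasing, with $g(0)>0$, and fix $D>0$.*
>
> **(A)** *Exactly one absolutely continuous probability density $\rho$ with mean zero and $\iint|b|\,d\rho\,d\rho<\infty$ solves*
> $$\tfrac D2\,\rho'=-F_\rho\,\rho. \tag{5}$$
> *It is even and positive, and $F_\rho$ is finite and non-decreasing.*
>
> **(B)** *Eq. (2) has a unique stationary state. In this state, for fixed $k$ and $n\to\infty$, the $k+1$ processes*
> $$\frac{X(t)-n}{\sqrt n},\qquad\frac{x_1(nt)}{\sqrt n},\ \dots,\ \frac{x_k(nt)}{\sqrt n}$$
> *converge in law, on bounded time intervals, to independent copies of the stationary diffusion*
> $$dY=-F_\rho(Y)\,dt+\sqrt D\,dB,\qquad Y(0)\sim\rho. \tag{6}$$
>
> **(C)** *If $f$ is not affine, $\rho$ is Gaussian for at most one value of $D$.*

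No smoothness or growth condition on $f$ is needed, and $D$ need not be small.

The closest earlier work is ref. [3] and its sequel [4], which treat non-linear utilities by approximate closures and small noise expansions. Rigorous results on unconfined mean field diffusions with a conserved mean cover translation invariant interactions which are convex [5] or close enough to linear [6]. The interaction (4) is of neither kind, and it acts through a fast random variable. Noisy traders coupled by a price appear in ref. [7], but there the limiting price is deterministic and a free energy exists. Our passage to the limit follows the methods of Kurtz [8] and Sznitman [9]. The main new ingredient is the contraction inequality (13) below. When $b$ is monotone in each argument, such a contraction is an instance of the principle that conservative order-preserving dynamics contract $L^1$ distances [10]. This monotonicity fails already for $f=-e^{-w}$, and we shall recover it only after averaging.

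Rescaling $t$ and $f$, we take $D=2$ in the proof of (A) and (B). Set $z_i(s)=x_i(ns)/\sqrt n$ and $\xi=\sqrt n\,V$. Then (2) becomes
$$dz_i=b(\xi,z_i)\,ds+\sqrt2\,dB_i,\qquad \xi=\sqrt n-\sum_iz_i. \tag{7}$$
The variable $\xi$ moves $n$ times faster than the $z_i$. We shall show that its law $\pi$ adapts to the distribution $\mu$ of the players, so that in the limit
$$\pi_s'=-F_{\mu_s}\pi_s,\qquad \partial_s\mu_s=\mu_s''+(F_{\pi_s}\mu_s)'. \tag{8}$$
We first study these equations, and then derive them from (7).

Let us collect some properties of $b$. It satisfies $b(y,x)=b(-x,-y)=-b(x,y)$. Since $g\ge0$ is non-increasing, the function
$$h(x,y)=b(x,y)+g(0)y=x\,g(xy)+y\,[g(0)-g(xy)]$$
has the sign of $x$, and more precisely
$$x\,h(x,y)\ge g(0)\,x^2\,1_{xy\le0}. \tag{9}$$
Since $xy\ge-(x-y)^2/4$, we also have, for any $R>0$,
$$|b|\le R\,g(-R^2/4)\ \ \text{if }|x-y|\le R,\qquad |b|\le\frac{(x-y)\,b}{R}\ \ \text{otherwise}. \tag{10}$$

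We call $(\mu,\pi)$ a *balanced pair* if $\mu$ is a law of mean zero, $\pi$ is an absolutely continuous probability density, $\iint|b|\,d\pi\,d\mu<\infty$, and $\pi'=-F_\mu\pi$ almost everywhere. (The product is zero where $\pi=0$.) Since $\mu$ is centred, $F_\mu=\int h\,d\mu$. By (9), $xF_\mu(x)\ge ax^2$ for some $a>0$, and one can take $a=g(0)/2$ if $\mu$ is even. Therefore $\pi$ is *unimodal*, by which we always mean non-increasing on both sides away from the origin. Integrating on the interval where $\pi>0$ gives
$$\pi(x)=\pi(0)\,e^{-U(x)},\qquad U(x)=\int_0^xF_\mu\ \in\ [ax^2/2,\infty]. \tag{11}$$
In particular $\mu$ determines $\pi$, and $\pi$ is even if $\mu$ is. If $g$ is bounded, (11) defines a balanced pair for every centred $\mu$.

Next we show that suitable averages of $b$ are monotone. Write $g(w)=\int1_{w<c}\,\kappa(dc)$, where $\kappa$ is a positive measure on $(-\infty,\infty]$. Note that $\kappa$ gives mass $g(0)>0$ to $(0,\infty]$.

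> *Let $g$ be bounded. Let $m\ge0$ be a bounded function with $\int(1+|y|)\,m<\infty$, such that*
> $$\omega_m(y)=\int_{-|y|}^{|y|}m\;-\;|y|\,m(y)\ \ge0\quad\text{for all }y.$$
> *Put $\omega_m(\pm\infty)=\int m$. Then for $x<x'$,*
> $$F_m(x')-F_m(x)\ \ge\ \int_x^{x'}dv\int_{(0,\infty]}\omega_m(c/v)\,\kappa(dc)\ \ge0. \tag{12}$$

By linearity it is enough to take $g(w)=1_{w<c}$. The case $c=\infty$ is immediate. For finite $c$ and $x>0$, the function $F_m(x)=\int_{-\infty}^{c/x}(x-y)m(y)\,dy$ is locally Lipschitz, and almost everywhere
$$F_m'(x)=\int_{-\infty}^{y}m\;-\;y\,m(y)+\frac{y^2m(y)}{x},\qquad y=\frac cx.$$
This is non-negative if $c\le0$, and at least $\omega_m(y)$ if $c>0$. The case $x<0$ follows by reflection. Finally $F_m(x)-F_m(0)=\int h(x,y)m(y)\,dy$ has the sign of $x$, so any jump at the origin is upward. This proves (12). It applies in particular to bounded unimodal densities with a first moment.

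We now come to the central inequality. We denote by $\check\mu$ the reflection of $\mu$ through the origin.

> *Let $(\mu,\pi)$ and $(\tilde\mu,\tilde\pi)$ be balanced pairs with $\mu\ne\tilde\mu$. Suppose that either*
>
> *(i) $\mu$ is even and $\tilde\mu$ has a bounded, even, unimodal density, or*
>
> *(ii) $(\tilde\mu,\tilde\pi)=(\check\mu,\check\pi)$.*
>
> *Then, for every coupling $(Z,\tilde Z)$ of $\mu$ and $\tilde\mu$,*
> $$\Delta\equiv E\big\{\mathrm{sgn}(Z-\tilde Z)\,[F_\pi(Z)-F_{\tilde\pi}(\tilde Z)]\big\}>0. \tag{13}$$

Assume first that $g$ is bounded. All the functions $F$ then grow at most linearly, and $\pi,\tilde\pi$ are positive with Gaussian upper bounds. Write $\delta F=F(Z)-F(\tilde Z)$. Since $F_\pi$ is non-decreasing by (12),
$$\Delta\ge E|\delta F_\pi|-I,\qquad I=\int|F_\pi-F_{\tilde\pi}|\,d\tilde\mu. \tag{14}$$
We have to show that the reaction $I$ of the market is weaker than the restoring term.

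Consider case (i). Let $\nu$ be a bounded, even, unimodal probability density, and let $(Y,\tilde Y)$ be a coupling of two even laws $\alpha,\tilde\alpha$, all with first moments. We claim that
$$\int|F_\alpha-F_{\tilde\alpha}|\,d\nu\ \le\ E|F_\nu(Y)-F_\nu(\tilde Y)|-2E\Big|\int_{\tilde Y}^{Y}\gamma_\nu\Big|, \tag{15}$$
where
$$\gamma_\nu(v)=\int_{(0,\infty]}\Omega_\nu(c/v)\,\kappa(dc),\qquad \Omega_\nu(y)=\int_0^{|y|}\nu-|y|\,\nu(y)\ge0,\qquad\Omega_\nu(\pm\infty)=\tfrac12.$$
Indeed, $\sigma=\mathrm{sgn}(F_\alpha-F_{\tilde\alpha})$ is odd. Each of the two functions $m_\pm=(1\pm\sigma)\nu/2$ therefore carries exactly half of the mass that $\nu$ gives to any interval $[-y,y]$. Hence $\omega_{m_\pm}\ge\Omega_\nu$, and (12) applies to $m_\pm$, however irregular $\sigma$ may be. The increments $A_\pm=F_{m_\pm}(Y)-F_{m_\pm}(\tilde Y)$ thus have the same sign, and $|A_\pm|\ge|\int_{\tilde Y}^Y\gamma_\nu|$. By the antisymmetry of $b$, the left side of (15) equals $E(A_--A_+)$. Since
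$$|A_--A_+|=|A_++A_-|-2\min(|A_+|,|A_-|),$$
the claim follows.

We also need to control how $\pi$ responds to $\mu$. Let $Q,\tilde Q$ be the quantile functions of $\pi,\tilde\pi$, regarded as random variables on $(0,1)$, and let $p=\pi\circ Q$, $\tilde p=\tilde\pi\circ\tilde Q$. Then
$$Q'=1/p,\qquad p'=-F_\mu(Q),\qquad p(0)=p(1)=0,$$
and likewise with tildes. On a maximal interval where $Q>\tilde Q$, we have $p\le\tilde p$ at the left end and $p\ge\tilde p$ at the right end. The integral of $F_\mu(Q)-F_{\tilde\mu}(\tilde Q)$ over that interval is therefore non-positive. The opposite holds where $Q<\tilde Q$, so that
$$E\big\{\mathrm{sgn}(Q-\tilde Q)\,[F_\mu(Q)-F_{\tilde\mu}(\tilde Q)]\big\}\le0.$$
As $F_{\tilde\mu}$ is non-decreasing, this gives
$$E|F_{\tilde\mu}(Q)-F_{\tilde\mu}(\tilde Q)|\le\int|F_\mu-F_{\tilde\mu}|\,d\pi. \tag{16}$$
Now use (15) with $\nu=\tilde\mu$, then (16), then (15) with $\nu=\pi$:
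$$I\le E|F_{\tilde\mu}(Q)-F_{\tilde\mu}(\tilde Q)|\le\int|F_\mu-F_{\tilde\mu}|\,d\pi\le E|\delta F_\pi|-2E\Big|\int_{\tilde Z}^Z\gamma_\pi\Big|.$$
The density $\pi$ is continuous with a strict maximum at the origin, so $\gamma_\pi(v)>0$ for $v\ne0$. Also $Z\ne\tilde Z$ with positive probability. By (14),
$$\Delta\ge2E\Big|\int_{\tilde Z}^Z\gamma_\pi\Big|>0. \tag{17}$$

Consider now case (ii). The monotone coupling minimizes $E|\delta F_\pi|$, so we may use it to bound the right side of (14) from below. The symmetries of $b$ give
$$F_\pi(y)-F_{\check\pi}(y)=-\int_0^\infty[h(x,y)+h(x,-y)]\,(\pi-\check\pi)(x)\,dx.$$
The bracket is non-negative, hence $I\le\int_0^\infty(F_\mu+F_{\check\mu})\,|\pi-\check\pi|\,dx$. With $\lambda=\log(\pi/\check\pi)$ and $\bar\pi=(\pi+\check\pi)/2$, the equations for $\pi$ and $\check\pi$ give
$$(F_\mu+F_{\check\mu})(\pi-\check\pi)=2\lambda'\bar\pi-2(\pi-\check\pi)'.$$
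Multiply by $\mathrm{sgn}\,\lambda=\mathrm{sgn}(\pi-\check\pi)$ and integrate over $(0,\infty)$. The last term contributes nothing, because $\pi-\check\pi$ vanishes at both ends. Since $\lambda(0)=0$ and $\bar\pi$ is unimodal, an integration by parts yields
$$I\le2\int_0^\infty|\lambda|'\,\bar\pi\,dx=2\int_0^\infty|\lambda|\,|\bar\pi'|\,dx. \tag{18}$$

Let $G_x$ be the function $F_m$ for $m=1_{[-x,x]}$. It is odd, and strictly increasing by (12). Moreover $\lambda(x)=-\int_{-x}^xF_\mu=\int G_x\,d\mu$. Therefore
$$2|\lambda(x)|=|E\,\delta G_x|=E|\delta G_x|-\theta(x),\qquad\theta(x)=2\min\{E(\delta G_x)_+,\,E(\delta G_x)_-\}.$$
The difference $Z-\tilde Z$ has mean zero and is not identically zero. It thus takes both signs, and $\theta(x)>0$.

Writing $\bar\pi$ as a mixture of uniform densities (Khinchin's representation) gives $F_{\bar\pi}=\int_0^\infty G_x\,|\bar\pi'(x)|\,dx$. All the increments $\delta G_x$ have the same sign, so (18) becomes $I\le E|\delta F_{\bar\pi}|-\int_0^\infty\theta\,|\bar\pi'|$. The monotone coupling is invariant under $(Z,\tilde Z)\to(-\tilde Z,-Z)$, whence $E|\delta F_{\check\pi}|=E|\delta F_\pi|=E|\delta F_{\bar\pi}|$. We conclude that
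$$\Delta\ge\int_0^\infty\theta\,|\bar\pi'|\,dx>0. \tag{19}$$

It remains to remove the bound on $g$. Let $g_j=\min(g,j)$ with $j\ge g(0)$. Keep $\mu,\tilde\mu$ fixed, and let $b_j,h_j,\pi_j,\tilde\pi_j,\Delta_j$ be the objects built with $g_j$. Then $|h_j|$ increases to $|h|$, so (11) shows that $\pi_j\to\pi$ pointwise and in $L^1$. Since $h_j$ and $h$ have the sign of $x$,
$$\iint|h_j|\,d\pi_j\,d\mu=\int|\pi_j'|=2\pi_j(0)\ \longrightarrow\ 2\pi(0)=\iint|h|\,d\pi\,d\mu.$$
By Scheffé's lemma $h_j\pi_j\to h\pi$, and hence $b_j\pi_j\to b\pi$, in $L^1(dx\,\mu(dy))$. The same holds with tildes. It follows that $\Delta_j\to\Delta$ and that $\pi_j'\to\pi'$ in $L^1$.

The truncation does not change $\kappa$ on $(0,\infty]$. In case (i), (17) therefore passes to the limit by Fatou's lemma. In case (ii), (12) bounds $\theta$ below by a positive function independent of $j$, so the right side of (19) stays away from zero. This proves (13) in general.

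Let us now construct $\rho$. Suppose first that $g\le G$, and put $v^2=2/g(0)$. The even laws with second moment at most $v^2$ and density at most $Gv$ form a convex, weakly compact set. If $\mu$ is any even law with second moment at most $v^2$, the density (11) belongs to this set, because
$$1=\int xF_\mu\,d\pi\ge v^{-2}\int x^2\,d\pi,\qquad2\pi(0)=\int|F_\mu|\,d\pi\le2Gv.$$
On this set $F_\mu(x)$ is continuous in $\mu$, since $b(x,\cdot)$ has linear growth and countably many discontinuities. By dominated convergence the map $\mu\mapsto\pi$ is continuous, and the Schauder–Tychonoff theorem gives a fixed point $\rho$.

For general $g$, let $\rho_j$ be such a fixed point for $g_j$. It satisfies $\iint(x-y)\,b_j\,d\rho_j\,d\rho_j=2$. By (10), $2\rho_j(0)\le\iint|b_j|\,d\rho_j\,d\rho_j$ is bounded. The $\rho_j$ are thus unimodal with a common Gaussian bound, and a subsequence converges pointwise to an even density $\rho$. By (10) again, $b_j\,\rho_j\otimes\rho_j\to b\,\rho\otimes\rho$ in $L^1$. Hence $(\rho,\rho)$ is balanced.

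If $\rho$ had bounded support, $F_\rho$ would be locally bounded, contradicting (11). So $\rho>0$, and $F_\rho$ is finite almost everywhere. It is the pointwise limit of its truncations, which are non-decreasing by (12). It is therefore non-decreasing and finite everywhere.

We can now turn to the dynamics (8). By a *flow* on $[0,S]$ we mean a weak solution with the following properties: $\mu_s$ is weakly continuous, $\mu_0$ has a first moment, $(\mu_s,\pi_s)$ is balanced for almost every $s$, and $\int_0^S\!\iint|b|\,d\pi_s\,d\mu_s\,ds<\infty$.

The superposition principle [11] states that a weakly continuous probability solution of a Fokker–Planck equation, whose coefficients are integrable against $\mu_s\,ds$, consists of the time marginals of a weak solution of the corresponding stochastic equation. A flow thus gives a process with $dZ=-F_{\pi_s}(Z)\,ds+\sqrt2\,dB$ and $Z_s\sim\mu_s$.

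Given two flows, draw $(Z_0,\tilde Z_0)$ from a coupling which is optimal for the $L^1$ Wasserstein distance $\mathcal W$, and draw one independent Brownian motion $B$. Then draw each process from its conditional law given its initial value and $B$. The difference $Z-\tilde Z$ is absolutely continuous in time, so
$$\mathcal W(\mu_S,\tilde\mu_S)\le E|Z_S-\tilde Z_S|=\mathcal W(\mu_0,\tilde\mu_0)-\int_0^S\Delta_s\,ds, \tag{20}$$
where $\Delta_s$ is the quantity (13) at time $s$. This has the following consequence.

> *If a random flow is such that $\mu_0$ and $\mu_S$ have the same law, then almost surely*
> $$\mu_s=\rho\ \text{ for all }s,\qquad\pi_s=\rho\ \text{ for almost all }s. \tag{21}$$

Indeed, compare the flow with its reflection. By (20) and case (ii), $\mathcal W(\mu_S,\check\mu_S)\le\mathcal W(\mu_0,\check\mu_0)$. The two sides are finite and have the same law, so they are almost surely equal. By (13), $\mu_s$ is then even for almost every $s$. Now compare the flow with the constant flow $(\rho,\rho)$. The same argument, with case (i), gives (21).

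Any solution of (5) in the class considered in (A) is a constant flow, so (A) is proved.

We return to the game with $n$ players, and write $\langle\cdot\rangle$ for the average over players. Constants $C$ do not depend on $n$. Let $q=\langle|z|\,1_{\xi z\le0}\rangle$. Since $\langle z\rangle=n^{-1/2}-\xi/n$, considering the two signs of $\xi$ gives
$$\langle|z|\rangle\le2q+n^{-1/2}. \tag{22}$$
The generator $L$ of (7) satisfies
$$L\Big(\xi^2+\sum_iz_i^2\Big)=4n-2n\,\langle(\xi-z)\,b(\xi,z)\rangle,$$
$$\langle(\xi-z)\,b(\xi,z)\rangle\ \ge\ g(0)\big[\langle z^21_{\xi z\le0}\rangle+2|\xi|q\big]\ \ge\ g(0)\,q^2.$$
By (22), the first expression tends to $-\infty$ at infinity. The noise is non-degenerate and the drift is locally bounded. The Lyapunov criterion [12] then gives non-explosion and a unique stationary law, under which that expression has non-negative mean. By uniqueness this law is exchangeable, and so
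$$E[(\xi-z_1)\,b(\xi,z_1)]\le2,\qquad E\langle z^21_{\xi z\le0}\rangle+E(|\xi|q)+E|z_1|\le C. \tag{23}$$
Three facts follow.

First, $b(\xi,z_1)$ is uniformly integrable in $n$, by (10).

Second, $\xi$ is tight. Stationarity applied to $(z_1^2+\epsilon^2)^{1/2}$ gives $P(|z_1|\le\epsilon)\le C\epsilon$. If $q\le\epsilon$ and $n\ge\epsilon^{-2}$, then by (22) at least half of the players have $|z_i|\le6\epsilon$. Hence $P(q\le\epsilon)\le C\epsilon$ for such $n$, and tightness follows from $E(|\xi|q)\le C$.

Third, no limit law $\Lambda$ of $(\xi,z_1)$ charges the discontinuities of $b$. These lie on countably many curves $xy=c$, and we already know that $\Lambda(y=0)=0$. For $\phi\in C_c^\infty(\mathbb R^2)$,
$$L\phi(\xi,z_1)=n\,[\phi_{xx}-\langle b\rangle\phi_x]+\phi_{yy}-2\phi_{xy}+b(\xi,z_1)\,\phi_y.$$
Taking the mean and dividing by $n$ gives $\int\phi_{xx}\,d\Lambda\le C\sup|\phi_x|$. Choose $\phi=\epsilon\,\chi(y)\,\psi((x-c/y)/\epsilon)$, with test functions such that $\chi\ge0$ vanishes near $0$ and $\psi''(0)=1$. Letting $\epsilon\to0$ gives $\int_{xy=c}\chi\,d\Lambda=0$, as claimed.

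We can now take the limit. Besides (7), consider the market on its own clock, $z_0(t)=\xi(t/n)$. If $\mu^n_s$ is the empirical law of $z_1(s),\dots,z_n(s)$, then
$$dz_0=-F_{\mu^n_{t/n}}(z_0)\,dt+\sqrt2\,dB_0,\qquad B_0(t)=-\sum_{i=1}^nB_i(t/n). \tag{24}$$
The paths $z_0,\dots,z_k$ have tight initial values and uniformly integrable drifts, so they are tight on $[0,S]$. By exchangeability the path $\mu^n$ is tight too [9]. So is the occupation measure $ds\,\delta_{\xi(s)}(dx)$. Along a subsequence we may assume, by Skorokhod's theorem, that all these objects and $B_0,\dots,B_k$ converge almost surely. Call $\mu_s$ the limit of $\mu^n_s$, and $ds\,\pi_s(dx)$ that of the occupation measure.

The drifts involve integrals of $b$ against the random measures
$$ds\,\delta_{\xi(s)}\otimes\mu^n_s,\qquad ds\,\delta_{\xi(s)}\otimes\delta_{z_i(s)}\ \ (i\ge1),\qquad ds\,\delta_{z_0(s)}\otimes\mu^n_{s/n}. \tag{25}$$
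These converge weakly to $ds\,\pi_s\otimes\mu_s$, $ds\,\pi_s\otimes\delta_{z_i(s)}$ and $ds\,\delta_{z_0(s)}\otimes\mu_0$. Each has mean $ds\otimes\mathrm{Law}(\xi,z_1)$. By the third fact, the limits almost surely do not charge the discontinuities of $b$. By the first fact, $b$ is integrable against them, and its integrals with bounded continuous weights converge in probability on every time interval.

Apply Itô's formula to $\langle\phi(z)\rangle$ and to $\phi(\xi)/n$, with $\phi\in C_c^\infty(\mathbb R)$. Both martingale terms have variance $O(1/n)$. The first choice gives the Fokker–Planck equation in (8). The second gives $(\pi_s'+F_{\mu_s}\pi_s)'=0$ in the sense of distributions, for almost every $s$. Since $\pi_s$ and $F_{\mu_s}\pi_s$ are finite measures, the integration constant vanishes. Thus $\pi_s$ has an absolutely continuous density which solves the first equation in (8).

We must still check that $\mu_s$ is centred, since a few large players could carry away part of the mean. Its mean $e_s$ exists by (23) and Fatou's lemma. Let $z^K$ be $z$ truncated to $[-K,K]$. When $\xi>0$,
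$$\langle z^K\rangle\le n^{-1/2}+K^{-1}\langle z^21_{\xi z\le0}\rangle.$$
Multiply by $\chi(\xi)$, where $\chi\ge0$ is a test function supported in $(0,\infty)$, and integrate over any time interval. Let $n\to\infty$ and then $K\to\infty$, using (23). We find that, for almost every $s$, $e_s\le0$ whenever $\pi_s$ charges $(0,\infty)$. In the same way $e_s\ge0$ whenever $\pi_s$ charges $(-\infty,0)$.

Suppose $e_s<0$. Then $\pi_s$ vanishes on $(-\infty,0]$. But $F_{\mu_s}=\int h\,d\mu_s-g(0)e_s$ is positive on $(0,\infty)$, so $\pi_s$ cannot increase there and must vanish everywhere. This is absurd, and $e_s>0$ is excluded symmetrically.

The limit is therefore a random flow, and $\mu_0$ and $\mu_S$ have the same law by stationarity. By (21), $\mu_s=\pi_s=\rho$. For bounded continuous $\phi_0,\dots,\phi_k$, stationarity and exchangeability now give
$$E\Big[\phi_0(\xi)\prod_{i=1}^k\phi_i(z_i)\Big]=\frac1S\,E\int_0^S\phi_0(\xi(s))\prod_{i=1}^k\Big(\int\phi_i\,d\mu^n_s\Big)ds+o(1)\ \longrightarrow\ \prod_{i=0}^k\int\phi_i\,d\rho.$$
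The limiting initial values are thus independent, with law $\rho$. The limiting Brownian motions are independent of them. They are also independent of each other, because the covariance of $B_0$ with $B_i$ is $O(1/n)$.

By the convergence of (25), each limit path $z_0,\dots,z_k$ solves (6). As $F_\rho$ is non-decreasing, two solutions with the same noise cannot move apart. Each path is therefore the same function of its own initial value and its own Brownian motion. The paths are then independent and identically distributed, and the limit does not depend on the subsequence. Finally $(X(t)-n)/\sqrt n=-z_0(t)$, and the law of (6) is invariant under $Y\to-Y$. This proves (B).

Let us restore $D$ and prove (C). Suppose $\rho$ is Gaussian with variance $\sigma^2$. Using $y\rho(y)=-\sigma^2\rho'(y)$, eq. (5) reads, for $x>0$,
$$\int_{\mathbb R}\rho(w/x)\,[\,g(w)\,dw+\sigma^2\kappa(dw)\,]=F_\rho(x)=\frac{D}{2\sigma^2}\int_{\mathbb R}\rho(w/x)\,dw.$$
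Both sides are Laplace transforms in the variable $w^2$. Hence the even part of the measure $g\,dw+\sigma^2\kappa$ equals $(D/2\sigma^2)\,dw$. In particular $g$ is bounded, so $\kappa$ is finite. If this happens for two values of $D$, the two variances differ. Subtracting, the even part of $\kappa$ on $\mathbb R$ is a multiple of Lebesgue measure. Being finite it vanishes, and $f$ is affine.

An explicit example is given by loss averse players, with $f(w)=w$ for gains and $f(w)=\ell w$ for losses, $\ell>1$. Eq. (5) gives
$$\rho(x)\propto\exp\Big\{-\frac1D\Big[\frac{\ell+1}{2}\,x^2+(\ell-1)M|x|\Big]\Big\},\qquad M=\int|y|\,\rho(y)\,dy. \tag{26}$$
For every $D$, the total output has a limiting distribution with a cusp, exactly like the output of each player. This happens even though any fixed number of players become independent.

It is worth seeing where the assumptions enter. Concavity cannot simply be dropped. For $f=\tanh$ we have $\int g=2$, and a solution of (5) would satisfy
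$$D\max\rho\le\frac D2\int|\rho'|\le\iint(|x|+|y|)\,g(xy)\,d\rho\,d\rho\le4\max\rho.$$
There is thus no solution for $D>4$.

The equality $\pi=\mu$ is also not a formal consequence of the symmetry between the two steady equations, $\frac D2\pi'=-F_\mu\pi$ and $\frac D2\mu'=-F_\pi\mu$. For the concave but non-monotone $f=-w^2$, they are solved by any two centred Gaussians whose variances have product $D/4$.

The quadratic utility $f=w-rw^2$ of ref. [3] is covered by our result if it is held constant beyond its maximum. Without this modification it is not monotone, and we do not prove (B) for it. Its steady equations can however be solved by hand. For centred $\mu$ of variance $a$ one has $F_\mu(x)=(1+2ra)x$. Both laws are then Gaussian, and their variances satisfy $2a'(1+2ra)=D=2a(1+2ra')$. Once more they coincide, with $a=a'=(\sqrt{1+4rD}-1)/4r$.

In summary, for linear utility the market is exchangeable with a player at every $n$. For a concave non-decreasing utility with $g(0)>0$, we have shown that the equivalence holds in the limit of many players, for the stationary distribution and, up to a factor $n$ in time, for the whole dynamics. The role of a free energy is taken by two Wasserstein distances, one which forces the distribution of players to be even and one which forces it to equal that of the market. We have not obtained a rate of convergence, and we have not treated non-linear demand or the constraint $x_i>0$.

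&nbsp;

[1] Y. Lee, L. A. N. Amaral, D. Canning, M. Meyer and H. E. Stanley, Phys. Rev. Lett. **81**, 3275 (1998).

[2] X. Gabaix, Econometrica **79**, 733 (2011).

[3] M. Marsili and Y.-C. Zhang, *Fluctuations around Nash equilibria in game theory*, Physica A **245**, 181 (1997).

[4] M. Marsili and Y.-C. Zhang, *Stochastic dynamics in game theory*, arXiv:cond-mat/9801309.

[5] F. Malrieu, Ann. Appl. Probab. **13**, 540 (2003); P. Cattiaux, A. Guillin and F. Malrieu, Probab. Theory Relat. Fields **140**, 19 (2008).

[6] A. Durmus, A. Eberle, A. Guillin and K. Schuh, *Sticky nonlinear SDEs and convergence of McKean–Vlasov equations without confinement*, arXiv:2201.07652.

[7] C. García-Azpeitia, *Equilibrium prices in heterogeneous financial markets: a free energy approach*, arXiv:2612.26053.

[8] T. G. Kurtz, *Averaging for martingale problems and stochastic approximation*, Lecture Notes in Control and Information Sciences **177**, 186 (1992).

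[9] A.-S. Sznitman, *Topics in propagation of chaos*, Lecture Notes in Mathematics **1464**, 165 (1991). By Proposition 2.2 there, the empirical measures of exchangeable variables in a Polish space are tight if the laws of the first variable are tight.

[10] M. G. Crandall and L. Tartar, Proc. Amer. Math. Soc. **78**, 385 (1980).

[11] D. Trevisan, Electron. J. Probab. **21**, no. 22 (2016), Theorem 2.5, extending A. Figalli, J. Funct. Anal. **254**, 109 (2008).

[12] S. P. Meyn and R. L. Tweedie, Adv. Appl. Probab. **25**, 518 (1993). For well-posedness and the strong Feller property with a locally bounded measurable drift, see D. W. Stroock and S. R. S. Varadhan, *Multidimensional Diffusion Processes* (Springer, 1979). Irreducibility follows from Girsanov's theorem.
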